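\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Lcon}{L_{\mathrm{con}}}
\newcommand{\Ldis}{L_{\mathrm{dis}}}
\newcommand{\Ltest}{L_{\mathrm{test}}}
\DeclareMathOperator{\softmax}{softmax}

\title{A Short Proof of the Guarantees for Contrastive Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive continual learning fits each new task with a contrastive loss and protects earlier tasks with a distillation loss. Wen et al.\ (2024) bound the test loss of the final model from above and below in terms of the training losses. Their proof compares consecutive models and iterates the comparison over all tasks. We prove the same theorem, with the same constants, without the comparison or the iteration. Two moments of the contrastive margin confine each loss to a fixed interval, and both bounds follow by substituting the endpoints. The proof also avoids a step of the original argument that fails for the distillation loss as defined. It gives a stronger conclusion: the lower bound is always negative, and the upper bound always exceeds a valid bound that ignores every model except the last.
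\end{abstract}

\section{Introduction}

A continual learner meets its tasks one at a time and is evaluated on all of them at the end. The difficulty is that fitting a new task can destroy what was learned on the old ones. Contrastive continual learning \citep{cha} responds with a two-part objective. A contrastive term learns a representation of the current task, and a distillation term keeps the similarities between samples close to those of the previous model.

The main theorem of \citet[Theorem~1]{wen} places the test loss of this scheme between two affine functions of the training losses. Their proof has three stages. First, two scalar inequalities with tuned constants relate the contrastive losses of consecutive models through the distillation loss. Next, the distillation loss on the mixture of past tasks is split into one term per task. Finally, an upper and a lower recursion for the test loss are derived and unrolled.

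We show that all three stages can be omitted. For any normalized models and any task, the contrastive loss lies between $0.31$ and $\log 2+\frac14$, and the distillation loss is at least $\log 2-\frac14$. The upper bound contains, for each old task, one distillation loss and more than $\frac74$ times a contrastive loss. Together these exceed $\log 2+\frac14$, which is at least what the task can cost. In the lower bound, the negative constant outweighs all the other terms.

This paper makes three contributions. (1) We prove both halves of the theorem from one Taylor estimate and two moment bounds, with no induction. (2) We point out that the splitting step is not valid in general, and our proof establishes the theorem without it. (3) We show that both halves are weaker than bounds that hold however the earlier models were trained.

\section{Related Work}

\textbf{Continual learning.} The framework studied here is Co$^2$L \citep{cha}, with later variants by \citet{li} and \citet{tang}. The closest work is \citet{wen}, to whom the setting, the two bounds and their constants are due. Their result is cited as a basis for adaptive loss weighting \citep{chathoth}, and we know of no other proof of it. \citet{peng} give recovery guarantees for continual learning with distillation in a different model.

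\textbf{Contrastive learning.} The latent class model, and its analysis through class means and Jensen's inequality, come from \citet{arora}. \citet{bao} compare bounds between contrastive and supervised losses with the limits that bounded embeddings impose on each loss separately. We make a comparison of the same kind. The quadratic bound on the logistic loss that we use is classical \citep{bohning}.

\textbf{Knowledge distillation.} Distillation trains a student on the soft predictions of a teacher \citep{hinton}, and \citet{cha} apply it to similarities between samples. We use the standard fact that a cross-entropy is at least the entropy of the teacher. The one-line rewriting of the cross-entropy in \eqref{eq:ce} also appears in \citet{wen}.

\section{Problem Setup}

We adopt the setting of \citet{wen}. Each class $c$ has a data distribution $\cD_c$, and a distribution $\mu$ over classes defines a task $\cD$. There are $T\ge2$ tasks $\cD_1,\dots,\cD_T$, with class distributions $\mu_1,\dots,\mu_T$. A model is a measurable map into the unit sphere of a Euclidean space, and $f_t$ is the model after task $t$.

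\paragraph{Contrastive loss.}
To sample a triple from $\cD$, draw $c^+,c^-\sim\mu$ independently, and then draw $x,x^+\sim\cD_{c^+}$ and $x^-\sim\cD_{c^-}$ independently. The \emph{margin} of $f$ is $v_f=f(x)^\top(f(x^+)-f(x^-))\in[-2,2]$, and
\[
\Lcon(f;\cD)=\E\,\ell(v_f),\qquad \ell(v)=\log(1+e^{-v}).
\]

\paragraph{Distillation loss.}
On the same triple, let $\boldsymbol p_f=\softmax\bigl(f(x)^\top f(x^+),\,f(x)^\top f(x^-)\bigr)$. The loss of a student $f$ with teacher $g$ is
\[
\Ldis(f;g,\cD)=\E\,[-\boldsymbol p_g\cdot\log\boldsymbol p_f].
\]
For $t\ge2$, fix weights $k_{tj}>0$ with $\sum_{j<t}k_{tj}=1$, and let $\cD_{1:t-1}$ have class distribution $\sum_{j<t}k_{tj}\mu_j$. We abbreviate
\[
C_t=\Lcon(f_t;\cD_t),\qquad C_t^*=\min_f\Lcon(f;\cD_t),\qquad H_t=\Ldis(f_t;f_{t-1},\cD_{1:t-1}).
\]
The minimum may be read as an infimum, since we use only $C_t^*\le C_t$. Given a distillation coefficient $\lambda>0$, the training losses $L_t$ and the test loss are
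\[
L_1=C_1,\qquad L_t=C_t+\lambda H_t\quad(t\ge2),\qquad \Ltest=\sum_{t=1}^T\Lcon(f_T;\cD_t).
\]

\section{Theoretical Analysis}

We begin with the range of values that each loss can take. Write $M=\ell(-2)=\log(1+e^2)$.

\begin{lemma}\label{lem:range}
For all models $f,g$ and every task $\cD$,
\[
\ell(1)\le\Lcon(f;\cD)\le\log2+\tfrac14,\qquad\quad \log2-\tfrac14\le\Ldis(f;g,\cD)\le M.
\]
\end{lemma}

The lemma is proved in Appendix~\ref{app:lemma}. It assumes no relation between $f$ and $g$, and it is all we need to know about the losses. Parts (1) and (2) below are Theorem~1 of \citet{wen}.

\begin{theorem}\label{thm:main}
Let $\alpha=\frac{2e^2}{1+e^2}$, $\beta=2-\alpha+\alpha\log\frac\alpha2$ and $S=\frac{T-1-T\alpha+\alpha^T}{(1-\alpha)^2}$, and put
\begin{align*}
\gamma_t&=\min\bigl(\{\tfrac1t\}\cup\{\lambda k_{tj}\}_{j<t}\bigr), &
\eta&=\beta S+\sum_{t=2}^T\alpha^{T-t}\Bigl(1-\frac1{\gamma_t}\Bigr)C_t^*,\\
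\gamma_t'&=\max\bigl(\{1\}\cup\{\lambda k_{tj}\}_{j<t}\bigr), &
\eta'&=-\alpha(M+1)S.
\end{align*}
Any models $f_1,\dots,f_T$ satisfy the following.

(1) Upper bound:
\[
\Ltest\le B^+:=\alpha^{T-1}L_1+\sum_{t=2}^T\frac{\alpha^{T-t}}{\gamma_t}L_t+\eta.
\]

(2) Lower bound:
\[
\Ltest\ge B^-:=\alpha^{T-1}L_1+\sum_{t=2}^T\frac{\alpha^{T-t}}{\gamma_t'}L_t+\eta'.
\]
In fact,
\begin{equation}\label{eq:chain}
B^-<0<\Ltest\le C_T+(T-1)\bigl(\log2+\tfrac14\bigr)<B^+.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. The chain \eqref{eq:chain} affects how the theorem should be read. The lower bound says less than the positivity of the test loss. The upper bound allows more loss on the old tasks than any normalized model can incur. Hence neither bound, with these constants, shows that distillation limits forgetting. This observation concerns losses at temperature one, as in the theorem. It has no bearing on the experimental findings of \citet{wen}.

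\section{Further Discussion on the Distillation Term}

\subsection{Sampling from the mixture of past tasks}\label{sec:mix}

The original proof uses the identity
\begin{equation}\label{eq:split}
H_t=\sum_{j<t}k_{tj}\,\Ldis(f_t;f_{t-1},\cD_j).
\end{equation}
In the definition of $H_t$, however, $c^+$ and $c^-$ are drawn independently from the mixture. They may come from different tasks, and the right side omits such pairs.

\begin{example}
Let $t=3$ and $k_{31}=k_{32}=\frac12$. Suppose each of the first two tasks consists of a single point, and that $f_2=f_3$ sends these two points to opposite unit vectors. Within a task the margin is $0$, so the right side of \eqref{eq:split} is $\log2$. In the mixture the margin is $0$ or $2$ with equal probability. At margin $2$ the loss is the entropy of a nonuniform distribution on two outcomes. Thus $H_3<\log2$, and \eqref{eq:split} fails.
\end{example}

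One can make \eqref{eq:split} true by changing the definition, so that a task is drawn first and the whole triple is drawn from it. Our proof covers both definitions, because an average of distillation losses still lies in the interval of Lemma~\ref{lem:range}.

\subsection{Task-dependent distillation coefficients}

The proof uses $\lambda$ only through the inequalities \eqref{eq:gamma}, one task at a time. Theorem~\ref{thm:main} therefore also holds with a separate $\lambda_t>0$ in each of $L_t$, $\gamma_t$ and $\gamma_t'$, as in the adaptive scheme of \citet{wen}. In particular, \eqref{eq:chain} holds for every choice of coefficients.

\section{Conclusion}

The upper and lower bounds for contrastive continual learning follow from the ranges of the two losses. This gives a short proof that needs no comparison of consecutive models and applies under either way of sampling past tasks. To certify that old tasks are retained, a guarantee would have to improve on the cost of $\log2+\frac14$ per task that normalization alone provides.

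\begin{thebibliography}{99}

\bibitem[Arora et~al.(2019)]{arora}
S.~Arora, H.~Khandeparkar, M.~Khodak, O.~Plevrakis, and N.~Saunshi.
A theoretical analysis of contrastive unsupervised representation learning. \emph{ICML}, 2019. arXiv:1902.09229.

\bibitem[Bao et~al.(2022)]{bao}
H.~Bao, Y.~Nagano, and K.~Nozawa.
On the surrogate gap between contrastive and supervised losses. \emph{ICML}, 2022. arXiv:2110.02501.

\bibitem[B\"ohning and Lindsay(1988)]{bohning}
D.~B\"ohning and B.~G. Lindsay.
Monotonicity of quadratic-approximation algorithms. \emph{Ann.\ Inst.\ Statist.\ Math.}, 40:641--663, 1988.

\bibitem[Cha et~al.(2021)]{cha}
H.~Cha, J.~Lee, and J.~Shin.
Co$^2$L: Contrastive continual learning. \emph{ICCV}, 2021. arXiv:2106.14413.

\bibitem[Chathoth(2026)]{chathoth}
A.~K. Chathoth.
Contrastive continual learning for model adaptability in Internet of Things. arXiv:2602.04881, 2026.

\bibitem[Hinton et~al.(2015)]{hinton}
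G.~Hinton, O.~Vinyals, and J.~Dean.
Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.}, 58:13--30, 1963.

\bibitem[Li et~al.(2024)]{li}
J.~Li, D.~Azizov, Y.~Li, and S.~Liang.
Contrastive continual learning with importance sampling and prototype-instance relation distillation. arXiv:2403.04599, 2024.

\bibitem[Peng et~al.(2026)]{peng}
L.~Peng, U.~K.~R. Tadipatri, Z.~Xu, E.~Eaton, and R.~Vidal.
Recovery guarantees for continual learning of dependent tasks: Memory, data-dependent regularization, and data-dependent weights. arXiv:2604.17578, 2026.

\bibitem[Tang et~al.(2025)]{tang}
J.~Tang, X.~Wang, and S.~Chen.
Global pre-fixing, local adjusting: A simple yet effective contrastive strategy for continual learning. arXiv:2509.15347, 2025.

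\bibitem[Wen et~al.(2024)]{wen}
Y.~Wen, Z.~Tan, K.~Zheng, C.~Xie, and W.~Huang.
Provable contrastive continual learning. \emph{ICML}, PMLR 235:52819--52838, 2024. arXiv:2405.18756.

\end{thebibliography}

\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proof of Lemma~\ref{lem:range}}\label{app:lemma}

\begin{proof}
Write $v=v_f$ and $u=v_g$. Let $m_c$ be the mean of $f$ on class $c$, and let $m=\E_{c\sim\mu}m_c$. Since $x^+$ and $x^-$ are independent and identically distributed,
\[
\E v=\E_c\|m_c\|^2-\|m\|^2\in[0,1],\qquad
\E v^2\le\E\|f(x^+)-f(x^-)\|^2=2-2\|m\|^2\le2.
\]
Likewise $\E u^2\le2$. Since $0\le\ell''\le\frac14$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
0\le\ell(b)-\ell(a)-\ell'(a)(b-a)\le\tfrac18(b-a)^2.
\end{equation}

\emph{Contrastive loss.} As $\ell$ is convex and decreasing, $\E\ell(v)\ge\ell(\E v)\ge\ell(1)$. By \eqref{eq:taylor} with $(a,b)=(0,v)$, we have $\E\ell(v)\le\log2-\frac12\E v+\frac18\E v^2\le\log2+\frac14$.

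\emph{Distillation loss.} Here $\boldsymbol p_g=(1-w,w)$ with $w=1/(1+e^u)=-\ell'(u)$. Using $\ell(-v)=\ell(v)+v$,
\begin{equation}\label{eq:ce}
-\boldsymbol p_g\cdot\log\boldsymbol p_f=(1-w)\ell(v)+w\,\ell(-v)=\ell(v)-v\ell'(u).
\end{equation}
The middle expression is at most $M$, because $|v|\le2$. By \eqref{eq:taylor} with $(a,b)=(u,v)$ and then $(u,0)$,
\[
\ell(v)-v\ell'(u)\ge\ell(u)-u\ell'(u)\ge\log2-\tfrac18u^2,
\]
and the right side has mean at least $\log2-\frac14$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
We prove \eqref{eq:chain}. Its two middle inequalities are immediate from Lemma~\ref{lem:range}. For the outer two, note that $\frac74<\alpha<2$, $\ell(1)=0.313\ldots>\frac27$, $M>2$, and $S=\sum_{t=2}^T(t-1)\alpha^{T-t}$. The weights $k_{tj}$ average $1/(t-1)$, so
\begin{equation}\label{eq:gamma}
\gamma_t\le1\le\gamma_t',\qquad \gamma_t\le\frac\lambda{t-1}\le\gamma_t'.
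\end{equation}

\emph{Upper bound.} By definition,
\begin{equation}\label{eq:expand}
B^+=\sum_{t=1}^T\alpha^{T-t}C_t+\sum_{t=2}^T\alpha^{T-t}\Bigl[\frac\lambda{\gamma_t}H_t+\Bigl(\frac1{\gamma_t}-1\Bigr)(C_t-C_t^*)+(t-1)\beta\Bigr].
\end{equation}
Every term is nonnegative, where $\beta\ge0$ follows from $\log\frac\alpha2\ge1-\frac2\alpha$. Keep only the first sum and the $H_T$ term. By Lemma~\ref{lem:range}, \eqref{eq:gamma} and $\alpha\ell(1)>\frac12$,
\[
B^+\ge C_T+(T-1)\bigl(\alpha\ell(1)+\log2-\tfrac14\bigr)>C_T+(T-1)\bigl(\log2+\tfrac14\bigr).
\]

\emph{Lower bound.} Lemma~\ref{lem:range} gives $C_t<1$ and $H_t\le M$. By \eqref{eq:gamma}, for $t\ge2$ we then have $L_t/\gamma_t'\le1+(t-1)M\le(t-1)(M+1)$. Since $(\alpha-1)(M+1)>2$ and $S\ge\alpha^{T-2}$,
\[
B^-\le\alpha^{T-1}+(M+1)S-\alpha(M+1)S<\alpha^{T-1}-2\alpha^{T-2}<0.\qedhere
\]
\end{proof}

\section{The Case of Several Negative Samples}

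The proof of the main theorem is complete, and nothing below is needed for it. \citet[Appendix~E]{wen} also state a variant with several negatives, whose proof again uses \eqref{eq:split}. We show that the variant holds without that identity. Our claim of a simpler proof concerns Theorem~\ref{thm:main} only.

Let $y_0=x^+$, let $y_1,\dots,y_K$ be $K\ge2$ independent negatives, and put $n=K+1$. Set $s_i=f(x)^\top f(y_i)$, $a_i=g(x)^\top g(y_i)$, $p=\softmax(a)$ and $\Lambda(s)=\log\sum_ie^{s_i}$. A bar denotes an average over $0\le i\le K$. The losses become $\Lcon=\E[\Lambda(s)-s_0]$ and $\Ldis=\E[\Lambda(s)-p\cdot s]$.

\begin{theorem}
With $K\ge2$ negatives, $B^-\le\Ltest\le B^+$, where now
\[
\alpha=\frac{2e^2}{K+e^2},\qquad M=\log(1+Ke^2),\qquad b=\frac{2Ke^2}{1+Ke^2},\qquad \eta'=-(\alpha M+b)S,
\]
and the other definitions of Theorem~\ref{thm:main} are unchanged.
\end{theorem}

\begin{proof}
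Put $H_1=0$ and $\gamma_1'=1$.

\emph{Ranges.} Let $R(s)=\max_is_i-\min_is_i\le2$. Then $\E R(s)^2\le\rho$, where $\rho=4$ for $K\ge3$ and $\rho=\frac72$ for $K=2$. To see the second case, let $d_{ij}=\|f(y_i)-f(y_j)\|^2$, so that $\E d_{ij}\le2$. Expanding $\|f(y_0)+f(y_1)-f(y_2)\|^2\ge0$ gives $d_{01}\le1+d_{02}+d_{12}$. By symmetry, $2R(s)^2\le2\max d_{ij}\le1+d_{01}+d_{02}+d_{12}$, which has mean at most $7$. Likewise $\E R(a)^2\le\rho$.

Hoeffding's lemma \citep{hoeffding} states that $\log\E e^X\le\E X+R^2/8$ when $X$ lies in an interval of length $R$. Apply it to $s$ under uniform weights and to $-a$ under $p$:
\[
\Lambda(s)\le\log n+\bar s+\tfrac18R(s)^2,\qquad \Lambda(a)-p\cdot a\ge\log n-\tfrac18R(a)^2.
\]
As in Appendix~\ref{app:lemma}, $\E(s_0-s_i)\in[0,1]$ for $i\ge1$. Also $\Lambda(s)-s_i\le M$ for all $i$, and the cross-entropy $\Lambda(s)-p\cdot s$ is at least the entropy $\Lambda(a)-p\cdot a$. With Jensen's inequality for $\Lambda$, these facts give
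\[
\ell_0:=\log(1+K/e)\le\Lcon\le\log n+\tfrac\rho8,\qquad \log n-\tfrac\rho8\le\Ldis\le M.
\]
Moreover $\ell_0\le\log n-\frac12$ and $\log n+\frac12\le M-1$, since both hold at $K=2$ and both gaps increase with $K$.

\emph{Upper bound.} The terms of \eqref{eq:expand} are still nonnegative, and those with $t\in\{T-1,T\}$ give
\begin{align*}
B^+&\ge C_T+(T-1)(H_T+\beta)+\alpha\bigl(C_{T-1}+(T-2)H_{T-1}\bigr)\\
&\ge C_T+(T-1)\bigl(\log n-\tfrac\rho8+\beta+\alpha\ell_0\bigr).
\end{align*}
The quantity $\beta+\alpha\ell_0=2-\alpha\log\frac{K+e^2}{K+e}$ increases with $K$. It exceeds $0.9$ at $K=2$ and $1.1$ at $K=3$, so it always exceeds $\rho/4$. Hence $B^+\ge C_T+(T-1)(\log n+\frac\rho8)\ge\Ltest$.

\emph{Lower bound.} We first show that
\begin{equation}\label{eq:last}
H_T\le\sum_{j<T}k_{Tj}\Lcon(f_T;\cD_j)+2+\frac1{2n}.
\end{equation}
Take $f=f_T$ and $g=f_{T-1}$, and write $\E$ for sampling from the mixture and $\E_j$ for sampling from task $j$. We have $H_T\le\log n+\E\bar s+\frac12-\E[p\cdot s]$, while Jensen's inequality gives $\Lcon(f;\cD_j)\ge\log n+\E_j\bar s-1$. Also $\E\bar s\le\sum_jk_{Tj}\E_j\bar s$, because $\E s_0$ is linear in the class distribution and $\E s_i=\|\E f(x)\|^2$ is convex in it for $i\ge1$. It therefore suffices to prove $-2\E[p\cdot s]\le1+\frac1n$.

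Let $Z=\frac1n\sum_ie^{a_i}$. For $i\ge1$, expanding the exponential gives
\[
\E[e^{a_i}s_i]=\sum_{r\ge0}\frac1{r!}\bigl\|\E[g(x)^{\otimes r}\otimes f(x)]\bigr\|^2\ge0,
\]
and the same holds for $i=0$ after conditioning on $c^+$. Thus $\E[Z\,p\cdot s]\ge0$. From $1+\bar a\le Z\le e$ we get $|Z-2|\le\max(1-\bar a,\frac34)\le1-\bar a+\bar a^2$. With $\nu=\E g(x)$, we have $\E\bar a\ge\|\nu\|^2$. Since the $y_i$ are i.i.d., also $\E\bar a^2\le\E\|\frac1n\sum_ig(y_i)\|^2\le\|\nu\|^2+\frac1n$. Therefore
\[
-2\E[p\cdot s]\le\E[(Z-2)\,p\cdot s]\le\E|Z-2|\le1+\tfrac1n,
\]
which proves \eqref{eq:last}.

Finally, $\alpha S=\sum_{t<T}t\alpha^{T-t}$, so
\[
B^-=\frac{L_T}{\gamma_T'}-(T-1)b+\sum_{t<T}\alpha^{T-t}\Bigl[\frac{L_t}{\gamma_t'}-tM-(t-1)b\Bigr].
\]
The ranges and \eqref{eq:gamma} give $L_t/\gamma_t'\le tM-1$. As $b\ge1$, each bracket is at most $-t$, and the sum is at most $-\alpha(T-1)$. By \eqref{eq:last} and $\lambda k_{Tj}\le\gamma_T'$,
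\[
B^-\le\Ltest+(T-1)\bigl(2+\tfrac1{2n}-b-\alpha\bigr)\le\Ltest,
\]
where the last step uses $b\ge2-\frac1n$ and $\alpha\ge\frac2n$.
\end{proof}

The same proof covers the alternative sampling of Section~\ref{sec:mix}, for which \eqref{eq:last} is immediate from $s_0-p\cdot s\le2$.

\end{document}
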